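# A Sharp Square Law for Power Step Sizes in Simultaneous Schemes for Coupled Inclusion and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous viscosity scheme for $m$ averaged nonexpansive mappings with fixed points, giving each sequence its own step size. The coupling need not be a contraction. We only assume that it is Lipschitz and satisfies a P-type condition, which is equivalent to uniform well-posedness of the limit problem. For step sizes $(n+2)^{-\alpha_i}$ with $1>\alpha_1\ge\dots\ge\alpha_m>0$, we prove that the scheme converges strongly for all such data if and only if $\alpha_i>2\alpha_{i+1}$ for every $i<m$. Convergence holds in uniformly smooth Banach spaces and in reflexive spaces with a weakly continuous duality mapping. If one of the inequalities fails, unbounded orbits occur already for resolvents of Lipschitz monotone operators on $\mathbb R^{12}$. In particular, the classical two-time-scale rule $a_n/b_n\to0$ is not sufficient.

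**MSC:** 47H05; 47H09; 47J25; 49J40

**Keywords:** simultaneous scheme; inclusion problem; equilibrium problem; P-function; multiple time scales; averaged mapping

## 1. Introduction

Throughout, Banach spaces are real and smooth, and $J$ is the normalized duality mapping. We write $F(T)$ for the fixed point set of $T:E\to E$. The mapping $T$ is *averaged* if $T=(1-\gamma)I+\gamma T'$ with $T'$ nonexpansive and $\gamma\in(0,1)$.

Two problems lead to such mappings. The inclusion problem asks for a zero of an m-accretive operator $A$, that is, a fixed point of $J^A_\lambda=(I+\lambda A)^{-1}$. The equilibrium problem for a bifunction $\Theta$ on a nonempty closed convex set $C$ asks for $x\in C$ with $\Theta(x,y)\ge0$ for all $y\in C$. Its solution set is denoted by $EP(\Theta)$. As usual, $\Theta$ is assumed to vanish on the diagonal and to be monotone, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. In a Hilbert space, $EP(\Theta)$ is the fixed point set of the firmly nonexpansive resolvent $T^\Theta_r$ [2], where $z=T_r^\Theta x\in C$ is defined by $r\Theta(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

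Moudafi [3] replaced the constant anchor of Halpern's iteration [4] by a contraction. Pairs of viscosity iterations which anchor each other were studied in Hilbert spaces by Maingé [5] and by Yao, Kang and Li [6]. In a Banach space, Jolaoso et al. [1] considered
$$
\begin{cases}x_{n+1}=a_nf(y_n)+(1-a_n)Sx_n,\\ y_{n+1}=b_ng(x_n)+(1-b_n)Wy_n,\end{cases}\tag{1.1}
$$
with $a_n=b_n$ and contractions $f,g$. There $S$ averages the identity with accretive resolvents, and $W$ averages it with equilibrium resolvents. The target is the pair
$$
\hat x=Q_1f(\hat y),\qquad \hat y=Q_2g(\hat x),\tag{1.2}
$$
where $Q_1,Q_2$ are the sunny nonexpansive retractions onto the two solution sets.

Problem (1.2) can be well posed for all solution sets even when both $f$ and $g$ have large Lipschitz constants. This raises the following question.

*Which step sizes make the simultaneous scheme solve every well-posed coupled problem?*

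The convergence results known to us for related systems assume a small-gain condition [5, 7, 8] or monotonicity [9, 10]. For Cartesian variational inequalities, existence and uniqueness are known under the weaker uniform P-property, see Moré [11] and Facchinei and Pang [12, Section 3.5]. Stabilization by widely separated step sizes goes back to Fisher and Fuller [13] for matrices. It is standard in stochastic approximation [14, 15], where the rule is $a_n/b_n\to0$.

In this paper, we show that this rule is insufficient for (1.1), and that the right rule is $a_n/b_n^2\to0$. For slowly varying steps, Theorem 3.3 proves its sufficiency for any number of averaged mappings and every uniformly well-posed Lipschitz coupling. Theorem 3.7 proves its necessity, up to the order of the sequences, for all power step sizes with exponents in $(0,1)$.

The square appears because an averaged mapping can keep the slow sequence rotating at a speed of order $\sqrt{a_n}$. If this speed is not small compared with $b_n$, the two sequences can resonate. We know of no earlier result of this kind. Our counterexample uses the classical method of averaging [16], together with the device of prescribing an orbit and extending by Kirszbraun's theorem, as in [17].

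## 2. Preliminaries

We call a Banach space *admissible* if it is uniformly smooth, or if it is reflexive and has a weakly continuous duality mapping $J_\varphi$ for some gauge $\varphi$. We call $R:E\to E$ *firm* if
$$\|Rw-Rw'\|^2\le\langle w-w',J(Rw-Rw')\rangle\qquad(w,w'\in E).$$
Firm mappings are nonexpansive, and constant mappings are firm. A retraction $Q$ is sunny and nonexpansive exactly when $\langle w-Qw,J(y-Qw)\rangle\le0$ for all $w$ and all $y$ in its range. Such retractions are therefore firm.

Let $T:E\to E$ be nonexpansive and $p\in F(T)$. For $a\in(0,1)$, let $R^aw$ be the unique solution of $z=aw+(1-a)Tz$. Subtracting two such equations and pairing with $J(z-z')$ shows that $R^a$ is firm. Also $R^ap=p$. For $z=R^aw$ and $z'=R^{a'}w$ we have $z-z'=(a-a')(w-Tz')+(1-a)(Tz-Tz')$, so
$$\|R^aw-R^{a'}w\|\le2\,|1-a'/a|\,\|w-p\|.\tag{2.1}$$

**Lemma 2.1** ([18, 19]). *If $E$ is admissible, then for each $w$, $R^aw$ converges strongly as $a\to0$ to $Qw$, where $Q$ is the sunny nonexpansive retraction onto $F(T)$.*

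**Lemma 2.2** ([20, 21]). *If $T$ is averaged, there is a constant $C$ such that $\|T^{k+1}x-T^kx\|\le C\|x-p\|/\sqrt k$ for all $x\in E$, $p\in F(T)$ and $k\ge1$.*

**Lemma 2.3** ([22]). *A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$, with the Euclidean norm, has a nonexpansive extension to $\mathbb R^d$.*

From now on, $E=E_1\times\dots\times E_m$, $m\ge2$, carries the maximum norm.

**Definition 2.4.** A Lipschitz mapping $f=(f_1,\dots,f_m):E\to E$ is a *P-coupling* with constant $\mu>0$ if, whenever $u=x-x'\ne0$, there is an index $i$ with $u_i\neq0$ and
$$\langle u_i-f_i(x)+f_i(x'),Ju_i\rangle\ge\mu\|u\|\,\|u_i\|.\tag{2.2}$$

This is a Banach space form of the uniform P-property of $I-f$. For the couplings in (1.1), it can be checked as follows.

**Lemma 2.5.** *Let $f:E_2\to E_1$ and $g:E_1\to E_2$ be Lipschitz. Suppose that for some $\kappa\in[0,1)$ and all $x,x',y,y'$,*
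$$\langle f(y)-f(y'),J(x-x')\rangle_+\,\langle g(x)-g(x'),J(y-y')\rangle_+\le\kappa\|x-x'\|^2\|y-y'\|^2.\tag{2.3}$$
*Then $(x,y)\mapsto(f(y),g(x))$ is a P-coupling.*

*Proof.* Let $L\ge1$ be a Lipschitz constant of $f$ and $g$, and put $u=x-x'$, $v=y-y'$, not both zero. If $\|v\|\le\|u\|/(2L)$, then (2.2) holds with $i=1$ and $\mu=1/2$. The case $\|u\|\le\|v\|/(2L)$ is symmetric. Otherwise, both norms are at least $\|(u,v)\|/(2L)$. By (2.3), either the first pairing is at most $\sqrt\kappa\|u\|^2$ or the second is at most $\sqrt\kappa\|v\|^2$. So $\mu=(1-\sqrt\kappa)/(2L)$ works. ∎

## 3. Main Results

Our first lemma shows that P-couplings are exactly the Lipschitz couplings for which the limit problem is uniformly well posed. It is an analogue of the classical characterization of P-matrices [23]. We write $R=R_1\times\dots\times R_m$.

**Lemma 3.1.** *For an $L$-Lipschitz mapping $f:E\to E$ and $\mu>0$, the following are equivalent.*

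*(a) $f$ is a P-coupling with constant $\mu$.*

*(b) For all firm $R_1,\dots,R_m$ and all $q\in E$, the equation $x=R(f(x)+q)$ has a unique solution $x(q)$, and $\mu\|x(q)-x(q')\|\le\|q-q'\|$.*

*(c) The conclusion of (b) holds whenever each $R_i$ is a sunny nonexpansive retraction onto a segment or a point.*

*Proof.* (a)⇒(b). Let $x,x'$ be solutions for $q,q'$, and let $u=x-x'$. Firmness gives $\langle u_i-f_i(x)+f_i(x'),Ju_i\rangle\le\|q-q'\|\|u_i\|$ for all $i$. By (2.2), the estimate and uniqueness follow.

For existence, note that $tf$ is a P-coupling with constant $t\mu$ for $t\in(0,1]$. Fix $t_0\in(0,1]$ with $t_0L<1$. The equation for $t_0f$ is solvable for all $q$ by the contraction principle. If the equation for $tf$, $t\ge t_0$, has solutions $x_t(q)$ for all $q$, then the equation for $(t+\delta)f$ reads $x=x_t(q+\delta f(x))$. Its right side is a contraction when $\delta L<t_0\mu$. So we reach $t=1$ in finitely many steps.

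(b)⇒(c) is clear.

(c)⇒(a). Let $u=x-x'\neq0$ and $q=x-f(x)$. If $u_i=0$, put $R_i\equiv x_i$ and $q_i'=q_i$. Otherwise, put $R_iw=x_i'+tu_i$, where $t$ is the point of $[0,1]$ nearest to $\langle w-x'_i,Ju_i\rangle/\|u_i\|^2$, and put
$$d_i=\langle u_i-f_i(x)+f_i(x'),Ju_i\rangle_+/\|u_i\|,\qquad q_i'=q_i-d_iu_i/\|u_i\|.$$
Each $R_i$ is a sunny nonexpansive retraction onto $[x_i',x_i]$, and $x=x(q)$. Since $\langle f_i(x')+q_i'-x_i',Ju_i\rangle\le0$, we also have $x'=x(q')$. Hence $\max_id_i\ge\mu\|u\|$. ∎

**Lemma 3.2.** *Let $f$ be an $L$-Lipschitz P-coupling with constant $\mu$, and put $\Lambda=L+\mu$. Let the $R_j$ be firm and $z=Rf(z)$. For $x\in E$ put $u=x-z$ and $\varepsilon_j=\|x_j-R_jf_j(x)\|$.*

*(a) $\mu\|u\|\le\Lambda\max_j\varepsilon_j$.*

*(b) If $\varepsilon\ge\max_{j\ne i}\varepsilon_j$ and $\mu\|u\|>\Lambda\varepsilon$, then $\langle u_i-f_i(x)+f_i(z),Ju_i\rangle\ge(\mu\|u\|-\Lambda\varepsilon)\|u_i\|$.*

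*Proof.* (a) The point $x'=Rf(x)$ solves $x'=R(f(x')+q)$ with $q=f(x)-f(x')$. Lemma 3.1 gives $\mu\|x'-z\|\le L\|x-x'\|$, and $\|x-x'\|=\max_j\varepsilon_j$.

(b) Put $x_i'=x_i$, $x_j'=R_jf_j(x)$ for $j\ne i$, and $u'=x'-z$. Then $\|x-x'\|\le\varepsilon$, so $\mu\|u'\|\ge\mu\|u\|-\mu\varepsilon>L\varepsilon$. For $j\ne i$, firmness gives
$$\langle u_j'-f_j(x')+f_j(z),Ju_j'\rangle\le\langle f_j(x)-f_j(x'),Ju_j'\rangle\le L\varepsilon\|u_j'\|.$$
So the index supplied by (2.2) for the pair $x',z$ is $i$. Replacing $f_i(x')$ by $f_i(x)$ in that inequality costs at most $L\varepsilon\|u_i\|$. ∎

We can now prove the convergence theorem.

**Theorem 3.3.** *Let $E_1,\dots,E_m$ be admissible, let $T_i:E_i\to E_i$ be averaged with $F(T_i)\ne\emptyset$, and let $f$ be a P-coupling. For $x^0\in E$, define*
$$x_i^{n+1}=a_{i,n}f_i(x^n)+(1-a_{i,n})T_ix_i^n,\qquad i=1,\dots,m,\quad n\ge0,\tag{3.1}$$
*where the $a_{i,n}\in(0,1)$ satisfy*

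*(i) $a_{i,n}\to0$ and $a_{i,n+1}/a_{i,n}=1+o(a_{1,n})$ for every $i$;*

*(ii) $a_{i,n}=o(a_{i+1,n}^2)$ for every $i<m$.*

*Then $\{x^n\}$ converges strongly to the unique solution $\hat x$ of $\hat x_i=Q_if_i(\hat x)$, $i=1,\dots,m$, where $Q_i$ is the sunny nonexpansive retraction onto $F(T_i)$.*

*Proof.* The point $\hat x$ exists and is unique by Lemma 3.1. Put $M_n=1+\max_{k\le n}\|x^k\|$. Let $R_i^n$ be the mapping $R^a$ for $T_i$ and $a=a_{i,n}$. The letter $C$ denotes constants depending only on $f$ and the $T_i$.

By (i), $1/a_{1,n+1}-1/a_{1,n}\to0$, so $na_{1,n}\to\infty$. For each fixed $H>0$, it follows that
$$k/n\to1\ \text{ and }\ a_{j,k}/a_{j,n}\to1\quad\text{uniformly for }n-H/a_{1,n}\le k\le n.\tag{3.2}$$
For $j=1$, sum the increments of $1/a_{1,k}$. For general $j$, then sum those of $\log a_{j,k}$.

*Step 1. If $l_n\ge1$ are integers with $l_n^2a_{i,n}\to0$, then $\max_{n-l_n\le k\le n}\|x_i^k-x_i^n\|=o(M_n)$.*

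Fix $\delta\in(0,1)$, and put $N=\lceil\delta/a_{i,n}\rceil$ and $k_0=n-l_n-N$. For large $n$ we have $l_n\le N$. Since $\|x_i^{k+1}-T_ix_i^k\|\le Ca_{i,k}M_n$ for $k\le n$, (3.2) gives
$$\|x_i^k-T_i^{k-k_0}x_i^{k_0}\|\le C\delta M_n\qquad(k_0\le k\le n).$$
By Lemma 2.2, the maximum in question is at most $CM_n\big(\delta+l_n\sqrt{a_{i,n}/\delta}\big)$. Let $n\to\infty$ and then $\delta\to0$.

In particular, $\|x^n-x^{n-1}\|=o(M_n)$.

*Step 2. For every $i$, $e_i(n):=\|x_i^n-R_i^nf_i(x^n)\|=o(M_n)$.*

We use downward induction, so assume the claim for all $j>i$. For each $n$, let $R_j\equiv x_j^n$ for $j<i$ and $R_j=R_j^n$ for $j\ge i$. Let $z$, which depends on $n$, solve $z=Rf(z)$. Since $e_j(n)\le CM_n$ for all $j$, Lemma 3.2(a) gives $\|z\|\le CM_n$.

Fix $H>0$, write $a=a_{i,n}$, and let $k$ range over $[n-H/a,n]$. Then
$$\varepsilon:=\max_k\max_{j\ne i}\|x_j^k-R_jf_j(x^k)\|=o(M_n).$$
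For $j<i$ this follows from Step 1 and (ii). For $j>i$ it follows from the induction hypothesis, (2.1) and (3.2). By Step 1 and (3.2), we can also write (3.1) as
$$x_i^k=af_i(x^k)+(1-a)T_ix_i^{k-1}+a\,r_k,\qquad \max_k\|r_k\|=o(M_n).$$
Put $\varepsilon'=\Lambda\varepsilon+\max_k\|r_k\|$ and $t_k=\|x_i^k-z_i\|$. Suppose $\mu t_k>2\varepsilon'$. Subtract $z_i=af_i(z)+(1-a)T_iz_i$, pair with $J(x_i^k-z_i)/t_k$, and apply Lemma 3.2(b). We get
$$t_k\le a(t_k-\mu t_k+\varepsilon')+(1-a)t_{k-1}\le a(1-\mu/2)t_k+(1-a)t_{k-1}.$$
So in every case $t_k\le\max\{2\varepsilon'/\mu,\ t_{k-1}/(1+a\mu/2)\}$. Iterating over the window yields
$$\limsup_{n\to\infty}\|x_i^n-z_i\|/M_n\le Ce^{-\mu H/2}.$$
Since $H$ is arbitrary, $\|x_i^n-z_i\|=o(M_n)$. Lemma 3.2(a), with $R_i$ replaced by the constant $z_i$, now gives $\|x^n-z\|=o(M_n)$. Finally, $e_i(n)\le(1+L)\|x^n-z\|$.

*Step 3.* Let $z^n$ solve $z^n_j=R_j^nf_j(z^n)$ for all $j$. By Step 2 and Lemma 3.2(a), $\|x^n-z^n\|=o(M_n)$. By Lemmas 3.2(a) and 2.1,
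$$\mu\|\hat x-z^n\|\le\Lambda\max_j\|Q_jf_j(\hat x)-R_j^nf_j(\hat x)\|\to0.$$
Thus $\|x^n-\hat x\|=o(M_n)$. If $M_n\to\infty$, this would fail along the infinitely many $n$ with $M_n=1+\|x^n\|$. So $\{M_n\}$ is bounded, and $x^n\to\hat x$. ∎

We turn to the necessity of (ii). We construct two scalar signals, each of which feeds energy into every frequency of the other. As a parameter $s$ increases, their periods double repeatedly.

Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ with the following properties:

- $\psi>0$ exactly on $(-1,\frac32)$, and $\psi=1$ on $[0,\frac12]$;
- $\psi\le\frac1{20}$ outside $(-\frac12,1)$;
- $\psi^\sigma$ is Lipschitz for every $\sigma>0$.

The last property holds if $\psi=e^{-1/x}$ at small distances $x$ inside the endpoints of its support. For $j\in\mathbb Z$ put $\psi_j(s)=\psi(s-j)$, $\zeta_j=\exp(2\pi\mathrm i\,2^{-j})$ and $N_j=2^{j+2}$. For $s\in\mathbb R$, $t\in\mathbb Z$ and a constant $\delta\in(0,1]$, define
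$$\eta(s,t)=\sum_j(-1)^j\psi_j(s)\operatorname{Im}\zeta_j^t,\qquad \xi(s,t)=-\sum_j\psi_j(s)\operatorname{Re}\zeta_j^t-\delta\,\eta(s,t).$$
We use the two input–output pairs
$$(p,q)=(\eta+|\eta|,\ \xi)\qquad\text{and}\qquad(p,q)=(-\xi,\ \eta).\tag{3.3}$$
In both cases $q=\operatorname{Re}\sum_jc_j\psi_j(s)\zeta_j^t$, with $c_j=-1+\mathrm i\delta(-1)^j$ and $c_j=-\mathrm i(-1)^j$ respectively. If $s$ is large and $|s-j|\le2$, then $p(s,\cdot)$ has period $N_j$, and we put
$$\hat p_j(s)=\frac1{N_j}\sum_{t=0}^{N_j-1}p(s,t)\zeta_j^{-t}.$$

**Lemma 3.4.** *There are $\delta\in(0,1]$ and $s_*$ such that, for both pairs (3.3), $\operatorname{Re}(\hat p_j(s)\bar c_j)\ge\frac\delta2\psi_j(s)$ whenever $s\ge s_*$ and $\psi_j(s)>0$.*

*Proof.* Let $s\in[k,k+1]$ with $k$ an integer, and put $\theta=2\pi t/2^{k+1}$. Write $\ell_1,\ell_2,\ell_4$ for $\psi_{k+1}(s),\psi_k(s),\psi_{k-1}(s)$. Up to sign,
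$$\eta=\ell_1\sin\theta-\ell_2\sin2\theta+\ell_4\sin4\theta=\sin\theta\,(\ell_1-H\cos\theta),\qquad H=2(\ell_2-2\ell_4\cos2\theta).$$
If $\ell_4>0$, then $\ell_2=1$ and $\ell_1,\ell_4\le\frac1{20}$. By continuity of $\psi$, both $H$ and $\ell_1^2+\ell_4$ are bounded below by a positive constant.

Let $I_l$ be the mean of $|\eta|\cos l\theta$ over the circle, and let $c$ denote positive constants independent of $s$. The values of $|\eta|\cos\theta$ at $\theta$ and $\theta+\pi$ add up to
$$-2|\sin\theta\cos\theta|\min\{\ell_1,H|\cos\theta|\}\le-c\,\ell_1|\sin\theta|\cos^2\theta.\tag{3.4}$$
Hence $I_1\le-c\ell_1$. If $\ell_4>0$, comparison of $|\eta|$ with $|\sin2\theta|$ gives $I_4\le-\frac2{3\pi}+\frac1{10}<-\frac1{10}$. Since $|\eta|\,\partial_\theta\eta$ has mean zero,
$$2\ell_2I_2=\ell_1I_1+4\ell_4I_4\le-c(\ell_1^2+\ell_4),$$
and so $I_2\le-c$.

For large $k$, these bounds persist with smaller constants when the means are taken over $t\in\mathbb Z$. For $I_2$ and $I_4$ this follows from uniform convergence of Riemann sums, and for $I_1$ from (3.4). As $|\eta|$ is even in $t$, its coefficients $\widehat{|\eta|}_j$ are real. Thus there is $\delta\in(0,1]$ such that $\widehat{|\eta|}_j\le-\delta\psi_j$ whenever $s$ is large and $\psi_j(s)>0$.

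With this $\delta$, the quantity $\operatorname{Re}(\hat p_j\bar c_j)$ equals $-\widehat{|\eta|}_j-\frac\delta2\psi_j$ for the first pair, and $\frac\delta2\psi_j$ for the second. ∎

We fix this $\delta$. The next lemma realizes each pair (3.3) by a single resolvent.

**Lemma 3.5.** *There are $\epsilon\in(0,1)$ and $e\in\mathbb R^{12}$ with the following property. Let $(p,q)$ be either pair in (3.3). Let $0<\beta\le\alpha<\nu<1$, $\Omega>0$ and $K\ge1/\epsilon$, and put*
$$a_n=(n+2)^{-\alpha},\quad h_n=Ka_n,\quad\omega_n=\Omega(n+2)^{-\beta},\quad s_n=-\log_2\omega_n,$$
$$\nu_n=(n+2)^{-\nu},\qquad\rho_n=\prod_{l<n}(1+\nu_l).$$
*Suppose that*
$$\omega_n^2/\epsilon\le h_n\le\epsilon\,\omega_n\quad\text{for all large }n.\tag{3.5}$$
*Then there are a Lipschitz monotone $A:\mathbb R^{12}\to\mathbb R^{12}$ with $A0=0$ and a sequence $\{x_n\}$ with $\|x_n\|\to\infty$ such that, for all $n\ge0$,*
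$$x_{n+1}=h_n\rho_n\,p(s_n,n)\,e+(1-a_n)J_1^Ax_n,\qquad\langle x_n,e\rangle=\rho_n\,q(s_n,n).$$

*Proof.* Fix a Lipschitz $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[-1,\frac32]$ and vanishes outside $(-2,2)$. Put $\chi_j(s)=\chi(s-j)$. The constants $c,C>0$ depend only on $\psi,\chi,\delta$, while $O(\cdot)$ and $o(\cdot)$ may depend on all parameters.

*Step 1. The construction for fixed $s\ge s_*$.* Regard $\mathbb C^5$ as a real Euclidean space. Index its standard complex basis $\mathbf e_j$ by $j$ modulo $5$, and put $\mathbf 1=(1,\dots,1)$. Let $U(s)$ multiply $\mathbf e_j$ by $\zeta_j$ for the five integers $j\in(s-3,s+2]$. It is an isometry, and $\|I-U(s)\|\le C2^{-s}$. Define
$$V(s,t)=\sum_jc_j\psi_j(s)\zeta_j^t\,\mathbf e_j,\qquad u(s,t)=\sum_j\chi_j(s)\big(p(s,t)-\hat p_j(s)\zeta_j^t\big)\mathbf e_j,$$
$$Y(s,t)=\sum_j\chi_j(s)\sum_{k=0}^{N_j-1}\Big(1-\frac{k+1}{N_j}\Big)\zeta_j^k\,p(s,t-1-k)\,\mathbf e_j,\qquad G=p\mathbf 1-u.$$
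Then $\langle V,\mathbf 1\rangle=q$. Since $\hat p_j(s)\zeta_j^t=N_j^{-1}\sum_{k=0}^{N_j-1}\zeta_j^kp(s,t-k)$, telescoping gives
$$V(s,t+1)=U(s)V(s,t),\qquad Y(s,t+1)=U(s)Y(s,t)+u(s,t).\tag{3.6}$$
If $\psi_j(s)>0$, the $\mathbf e_j$-coordinate of $G$ is $\hat p_j(s)\zeta_j^t$. So Lemma 3.4 gives, for $\rho,\rho'\ge0$,
$$\langle\rho G(s,t)-\rho'G(s,t'),\ \rho V(s,t)-\rho'V(s,t')\rangle\ge c\,\|\rho V(s,t)-\rho'V(s,t')\|^2.\tag{3.7}$$

Call a function $Z(s,t)$ *tame* if
$$\|Z\|\le C,\quad\|Z(s,t)-Z(s',t)\|\le C|s-s'|,\quad\|Z(s,t)-Z(s,t')\|\le C\|V(s,t)-V(s,t')\|.$$
The functions $V$ and $p$ are tame. The last norm above depends on $t,t'$ only through $t-t'$. Hence averages of $t$-translates of $p$, with coefficients of modulus at most $1$, are uniformly tame. It follows that $u$, $G$ and $2^{-s}Y$ are tame.

*Step 2. The orbit.* Choose $n_1\ge1$ with $s_{n_1}\ge s_*$ and $\omega_{n_1}<1$. For $n\ge n_1$, let $v_n,u_n,G_n$ be the values of $\rho_nV,\rho_nu,\rho_nG$ at $(s_n,n)$. Put $w_n=h_n\rho_nY(s_n,n)$ and $U_n=U(s_n)$. By (3.6),
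$$v_{n+1}=(1+\nu_n)U_nv_n+\dot v_n,\qquad w_{n+1}=(1+\nu_n)(U_nw_n+h_nu_n)+\dot w_n,\tag{3.8}$$
where
$$\dot v_n=\rho_{n+1}[V(s_{n+1},n+1)-V(s_n,n+1)],$$
$$\dot w_n=\rho_{n+1}[h_{n+1}Y(s_{n+1},n+1)-h_nY(s_n,n+1)].$$
To absorb $\dot w_n$, let $\tilde w_{n_1}=0$ and $\tilde w_{n+1}=(1-\omega_n)\tilde w_n-\dot w_n$. Tameness gives $\dot w_n=O(\rho_nh_n/(n\omega_n))$, and $\rho_nh_n/(n\omega_n^2)$ is eventually increasing. By induction,
$$\tilde w_n=O\Big(\frac{\rho_nh_n}{n\omega_n^2}\Big),\qquad\tilde w_{n+1}-\tilde w_n=O\Big(\frac{\rho_nh_n}{n\omega_n}\Big).\tag{3.9}$$

For $n<n_1$ put $v_n=w_n=\tilde w_n=0$. For all $n$ put $p_n=\rho_np(s_n,n)$. In $\mathbb C^5\times\mathbb R$, let $e=(\mathbf 1,1)$ and
$$x_n=(v_n+w_n+\tilde w_n,\ \tau_n),$$
with $\tau_n$ chosen so that $\langle x_n,e\rangle=\rho_nq(s_n,n)$. Thus $\tau_n=-\langle w_n+\tilde w_n,\mathbf 1\rangle$ for $n\ge n_1$. Define $B_n$ by
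$$x_{n+1}=h_np_ne+(1-a_n)(x_n-B_n).\tag{3.10}$$
Both $x_n$ and $B_n$ are $O(\rho_n)$. We will show that $x_n\mapsto B_n$ is cocoercive for large $n$.

*Step 3. Comparing two indices.* For $n>k$ write $\Delta z=z_n-z_k$. We also allow a formal index $k=*$, at which $\rho$ and all vector sequences vanish. The estimates below are uniform in $n>k$ as $k\to\infty$. For $k=*$ they hold as $n\to\infty$. Put
$$d=\|\rho_nV(s_n,n)-\rho_kV(s_n,k)\|.$$
The norm $\|V(s,t)\|\in[c,C]$ does not depend on $t$, and $\rho_l/l=o(\rho_{l+1}-\rho_l)$. Therefore
$$\rho_n-\rho_k\le Cd,\qquad\rho_k\|V(s_n,n)-V(s_n,k)\|\le Cd,\qquad\sum_{l=k}^{n-1}\rho_l/l=o(d),\tag{3.11}$$
where the sum starts at $l=1$ if $k=*$. We obtain three rules.

**(R1)** If $Z$ is tame and $z_l=\rho_lZ(s_l,l)$, then $\Delta z=\rho_nZ(s_n,n)-\rho_kZ(s_n,k)+o(d)$, and $\|\Delta z\|\le Cd$.

This follows from (3.11) and $s_{l+1}-s_l=O(1/l)$.

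**(R2)** If $z_l=O(\rho_l)$ and $\theta_l$ is a positive multiple of $(l+2)^{-\sigma}$ with $\sigma\ge0$, then $\Delta(\theta z)=\theta_n(\Delta z+o(d))$.

Indeed, $1\le\theta_k/\theta_n\le(\rho_n/\rho_k)^{\epsilon_k}$ with $\epsilon_k\to0$. Bernoulli's inequality then gives $\rho_k(\theta_k/\theta_n-1)\le\epsilon_k(\rho_n-\rho_k)$.

**(R3)** For $z=v$ and $z=w$, we have $\Delta(Uz)=U_n\Delta z+o(h_nd)$.

The error is $(U_n-U_k)z_k$. It vanishes if $s_n\le s_k+1$, since $z_k$ only involves indices $j$ with $|j-s_k|<2$. Otherwise $n+2>2(k+2)$. Then $\rho_k/\rho_n$ decays faster than any power of $n$, so $\rho_k=o(h_nd)$.

We now estimate the auxiliary terms. By (R1) and (R2),
$$\|\Delta w\|\le C(h_n/\omega_n)d\le C\epsilon d.\tag{3.12}$$
By (3.9), the sequence $z_l=\omega_l\tilde w_l/h_l$ is $O(\rho_l)$ and has increments $O(\rho_l/l)$. So $\Delta z=o(d)$ by (3.11), and (R2) gives
$$\Delta(\omega\tilde w)=o(h_nd),\qquad\Delta\tilde w=o(h_nd/\omega_n).\tag{3.13}$$
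In particular, $|\Delta\tau|\le C\epsilon d$ and $\|\Delta x\|\le Cd$.

Next, write $\dot v_l=(l+2)^{-1}\rho_lZ_l(l)$, where
$$Z_l(t)=(1+\nu_l)(l+2)[V(s_{l+1},t+1)-V(s_l,t+1)].$$
Since $\psi$ is smooth, $Z_l(t)=O(1)$ and $Z_{l+1}(t)-Z_l(t)=O(1/l)$, uniformly in $t$. Since $\psi^{1-\nu}$ is Lipschitz,
$$n\,|\psi_j(s_{n+1})-\psi_j(s_n)|=O\big((\psi_j(s_n)+1/n)^{\nu}\big)=O\big(n^{1-\nu}(\psi_j(s_n)+1/n)\big).$$
Hence $\|Z_n(n)-Z_n(k)\|=O\big(n^{1-\nu}(\|V(s_n,n)-V(s_n,k)\|+1/n)\big)$. By (3.11), $\rho_nZ_n(n)-\rho_kZ_k(k)=O(n^{1-\nu}d)$. As $\nu>\alpha$, (R2) gives
$$\Delta\dot v=O(\nu_nd)=o(h_nd).\tag{3.14}$$

*Step 4. Cocoercivity.* Let $D_l=x_l-x_{l+1}+h_lp_le=(D_l',D_l'')$. By (3.8), for $l\ge n_1$,
$$D_l'=(I-U_l)(v_l+w_l)+h_lG_l-\nu_l\big(U_l(v_l+w_l)+h_lu_l\big)-\dot v_l+\omega_l\tilde w_l,$$
$$D_l''=h_lp_l+\big\langle(U_l-I)w_l+h_lu_l+\nu_l(U_lw_l+h_lu_l)-\omega_l\tilde w_l,\ \mathbf 1\big\rangle.$$
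By Step 3 and $\nu_n=o(h_n)$,
$$\Delta D'=(I-U_n)\Delta(v+w)+h_n\Delta G+o(h_nd),\qquad|\Delta D''|\le Ch_nd.$$

We pair $\Delta D$ with $\Delta x=(\Delta(v+w)+\Delta\tilde w,\Delta\tau)$. The term $(I-U_n)\Delta(v+w)$ has a nonnegative inner product with $\Delta(v+w)$, because $U_n$ is an isometry. Its inner product with $\Delta\tilde w$ is $o(h_nd^2)$ by (3.13). By (3.7) and (R1), $\langle\Delta G,\Delta v\rangle\ge(c-o(1))d^2$. Bounding the other terms by (3.12) and (3.13), we get
$$\langle\Delta D,\Delta x\rangle\ge(c-C\epsilon-o(1))h_nd^2,\qquad\|\Delta D\|\le C\omega_nd.$$

By (3.10), $B_l=D_l+a_l(B_l-x_l)$. So (R2) gives $(1-a_n)\Delta B=\Delta D-a_n\Delta x+o(a_nd)$. Since $a_n\le\epsilon h_n$ and $\omega_n^2\le\epsilon h_n$, we conclude that
$$\Gamma(n,k):=\langle\Delta B,\Delta x\rangle-2\|\Delta B\|^2\ge(c-C\epsilon-o(1))h_nd^2.$$
Fix $\epsilon$ small in terms of $c$ and $C$. Then there is $n_0\ge n_1$ such that $\Gamma(n,k)\ge0$ for $n>k\ge n_0$, while $\Gamma(n,*)\ge ch_n\rho_n^2$ and $\|x_n\|\ge c\rho_n$ for $n\ge n_0$.

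*Step 5. The first indices and the extension.* For fixed $k<n_0$, we have $\Gamma(n,k)\ge\Gamma(n,*)-O(\rho_n)\to\infty$. So $\Gamma$ is bounded below on all pairs of indices.

Append the coordinate $\sigma_n=\sigma_0\prod_{l<n}\frac34(1-a_l)$ to $x_n$, the coordinate $\sigma_n/4$ to $B_n$, and the coordinate $0$ to $e$. Put $\sigma_*=0$. We are now in $\mathbb R^{12}$. Equation (3.10) and the value of $\langle x_n,e\rangle$ are preserved, and $\Gamma(n,k)$ increases by $(\sigma_n-\sigma_k)^2/8$. If one of the two indices lies in $\{0,\dots,n_0-1\}$, then $|\sigma_n-\sigma_k|\ge\sigma_{n_0-1}/4$. So for large $\sigma_0>0$ we have $\Gamma\ge0$ on all pairs.

Now $\|\Delta x-4\Delta B\|^2=\|\Delta x\|^2-8\Gamma\le\|\Delta x\|^2$. By Lemma 2.3, there is $B:\mathbb R^{12}\to\mathbb R^{12}$ with $I-4B$ nonexpansive, $B0=0$ and $Bx_n=B_n$. Equivalently,
$$\langle Bx-By,x-y\rangle\ge2\|Bx-By\|^2\qquad(x,y\in\mathbb R^{12}).$$
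Thus $B$ is $\frac12$-Lipschitz and $I-B$ is a bi-Lipschitz bijection. The operator $A=B(I-B)^{-1}$ is Lipschitz and monotone, $A0=0$, and $J_1^A=I-B$. So (3.10) is the required recursion. ∎

**Theorem 3.6.** *Let $0<\beta\le\alpha<1$ with $\alpha\le2\beta$, and let $a_n=(n+2)^{-\alpha}$, $b_n=(n+2)^{-\beta}$. On $\mathbb R^{12}$ there are a Lipschitz monotone operator $A$ with $A0=0$, a bifunction $\Theta$ as in Section 1 with $0\in EP(\Theta)$, and Lipschitz mappings $f,g$ satisfying (2.3) with $\kappa=0$, such that (1.1) with $S=J_1^A$ and $W=T_1^\Theta$ has an orbit with $\|x_n\|\to\infty$ and $\|y_n\|\to\infty$.*

*Proof.* Take $\epsilon$ and $e$ from Lemma 3.5, fix $\nu\in(\alpha,1)$, and let $\Omega=\epsilon^{-2}$. Put $K_2=\epsilon^{-1}$. Put $K_1=\epsilon^{-1}$ if $\alpha=\beta$, and $K_1=\epsilon^{-5}$ otherwise. Then (3.5) holds for $h_n=K_2b_n$. Because $b_n^2\le a_n$, it also holds for $h_n=K_1a_n$.

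Apply Lemma 3.5 to the first pair in (3.3) with exponent $\alpha$ and constant $K_1$, obtaining $A$ and $\{x_n\}$. Apply it to the second pair with exponent $\beta$ in place of $\alpha$ and constant $K_2$, obtaining $A'$ and $\{y_n\}$. The sequences $s_n$ and $\rho_n$ are the same in both applications. Define
$$f(y)=2K_1\langle y,e\rangle_+\,e,\qquad g(x)=-K_2\langle x,e\rangle\,e,\qquad\Theta(x,y)=\langle A'x,y-x\rangle.$$
Then $T_1^\Theta=J_1^{A'}$, and
$$f(y_n)=K_1\rho_n(\eta+|\eta|)(s_n,n)\,e,\qquad g(x_n)=-K_2\rho_n\,\xi(s_n,n)\,e.$$
So (1.1) holds. The product of the two pairings in (2.3) equals
$$-2K_1K_2\langle x-x',e\rangle^2\big(\langle y,e\rangle_+-\langle y',e\rangle_+\big)\langle y-y',e\rangle\le0.$$
Hence they are never both positive. ∎

Together, Theorems 3.3 and 3.6 answer our question for power step sizes.

**Theorem 3.7.** *Let $m\ge2$, $1>\alpha_1\ge\dots\ge\alpha_m>0$ and $a_{i,n}=(n+2)^{-\alpha_i}$. The following are equivalent.*

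*(a) $\alpha_i>2\alpha_{i+1}$ for every $i<m$.*

*(b) For all admissible spaces, all averaged mappings $T_i$ with fixed points and all P-couplings, every orbit of (3.1) converges strongly to the solution of $\hat x_i=Q_if_i(\hat x)$.*

*(c) Every orbit of (3.1) is bounded whenever $E_i=\mathbb R^{12}$, each $T_i$ is the resolvent of a Lipschitz monotone operator vanishing at $0$, and $f$ is a P-coupling.*

*Proof.* Since $a_{i,n+1}/a_{i,n}=1+O(1/n)$ and $\alpha_1<1$, Theorem 3.3 gives (a)⇒(b). Resolvents in Hilbert spaces are averaged, so (b)⇒(c).

Suppose $\alpha_i\le2\alpha_{i+1}$ for some $i$. Use the data of Theorem 3.6 in blocks $i$ and $i+1$, and take $T_j=I$, $f_j=0$ in the other blocks. If $\|u\|=\|u_j\|$ for one of the other blocks, then (2.2) holds at $j$ with $\mu=1$. Otherwise Lemma 2.5 applies. So $f$ is a P-coupling, and (c) fails. ∎

**Remark 3.8.** The choice $\alpha_i=3^{-i}$ always works and requires no knowledge of $L$ or $\mu$. For $m=2$, the exponents $(\frac34,\frac13)$ work, while $(\frac23,\frac13)$ do not. The exponents $(0.9,0.6)$ also fail, although these steps are nonsummable, square summable, and have ratio tending to zero. No common step $(n+2)^{-\alpha}$ with $0<\alpha<1$ works for all P-couplings. We make no claim about the exponent $1$.

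We now return to the finite families of [1], with fixed resolvent parameters. We place the equilibrium problems in a Hilbert space, where their resolvents are known to be nonexpansive in norm.

**Corollary 3.9.** *Let $E_1$ be admissible and strictly convex, and let $E_2$ be a Hilbert space. Let $A_1,\dots,A_N$ be m-accretive operators in $E_1$ with a common zero. Let $\Theta_1,\dots,\Theta_M$ be bifunctions in $E_2$ as in Section 1 with a common equilibrium. For $\lambda,r>0$, let $S$ be a convex combination of $I,J_\lambda^{A_1},\dots,J_\lambda^{A_N}$ and $W$ a convex combination of $I,T_r^{\Theta_1},\dots,T_r^{\Theta_M}$, with positive weights. Let $f,g$ be Lipschitz and satisfy (2.3) with $\kappa<1$. Let $a_n=(n+2)^{-\alpha}$ and $b_n=(n+2)^{-\beta}$, where $\alpha,\beta\in(0,1)$ and $\max\{\alpha,\beta\}>2\min\{\alpha,\beta\}$.*

*Then the sequences (1.1) converge strongly to the unique solution of (1.2), where $Q_1$ and $Q_2$ retract onto $\bigcap_kA_k^{-1}(0)$ and $\bigcap_iEP(\Theta_i)$.*

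*Proof.* The mappings $S$ and $W$ are averaged. In a strictly convex space, a convex combination with positive weights of nonexpansive mappings having a common fixed point fixes only their common fixed points [24]. Now apply Lemma 2.5 and Theorem 3.7, exchanging the two blocks if necessary. ∎

## 4. Applications

We give two settings in which the coupling may be arbitrarily strong.

### 4.1. Convex Minimization Problems and Nash Equilibria

Let $E_i$ be Hilbert spaces. Let $\phi_i$ be proper, convex and lower semicontinuous on $E_i$, with nonempty sets of minimizers $X_i$. Player $i$ chooses $x_i\in X_i$ to minimize a cost $\vartheta_i(x)$, which is convex and differentiable in $x_i$. Put $F_i=\nabla_{x_i}\vartheta_i$.

**Theorem 4.1.** *Suppose that $F=(F_1,\dots,F_m)$ is Lipschitz and that, for some $\mu>0$,*
$$\max_i\langle F_i(x)-F_i(x'),x_i-x_i'\rangle\ge\mu\|x-x'\|^2\qquad(x,x'\in E).$$
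*With $a_{i,n}=(n+2)^{-3^{-i}}$, the iterates*
$$x_i^{n+1}=a_{i,n}\big(x_i^n-F_i(x^n)\big)+(1-a_{i,n})J_1^{\partial\phi_i}x_i^n$$
*converge strongly to the unique Nash equilibrium.*

*Proof.* The mapping $f=I-F$ is a P-coupling, and $Q_i$ is the metric projection onto $X_i$. The equations $x_i=Q_i(x_i-F_i(x))$ are the players' optimality conditions. Apply Theorem 3.7. ∎

The method needs neither projections onto the sets $X_i$ nor monotonicity of $F$.

### 4.2. Inclusion Problems in $\ell^p$ with Negative Feedback

Let $E_i=\ell^{p_i}$ with $1<p_i<\infty$, $i=1,2$. Write $x(1)$ for the first coordinate of $x$ and $e_1$ for the first unit vector.

**Theorem 4.2.** *Let $A_i$ be m-accretive in $E_i$ with a zero, and put $S=\frac12(I+J_1^{A_1})$, $W=\frac12(I+J_1^{A_2})$. Let $\varphi_1,\varphi_2:\mathbb R\to\mathbb R$ be nondecreasing and Lipschitz, let $v\in E_1$, $w\in E_2$, and put*
$$f(y)=v+\varphi_1(y(1))e_1,\qquad g(x)=w-\varphi_2(x(1))e_1.$$
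*Then (1.1) with $a_n=(n+2)^{-3/4}$ and $b_n=(n+2)^{-1/3}$ converges strongly to the unique solution of (1.2).*

*Proof.* In $\ell^p$, the number $\langle e_1,Ju\rangle$ has the sign of $u(1)$. Hence the two pairings in (2.3) are never both positive. Apply Lemma 2.5 and Theorem 3.7. ∎

## References

[1] L.O. Jolaoso, F.U. Ogbuisi, O.K. Oyewole, O.T. Mewomo, P. Cholamjiak, A simultaneous scheme for solving systems of inclusion and equilibrium problems in a real Banach space, Thai J. Math. 19 (2021) 665–684.

[2] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005) 117–136.

[3] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

[4] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[5] P.-E. Maingé, New approach to solving a system of variational inequalities and hierarchical problems, J. Optim. Theory Appl. 138 (2008) 459–477.

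[6] Z. Yao, S.M. Kang, H.-J. Li, An intermixed algorithm for strict pseudo-contractions in Hilbert spaces, Fixed Point Theory Appl. 2015, Article no. 206.

[7] G. Scutari, F. Facchinei, J.-S. Pang, D.P. Palomar, Real and complex monotone communication games, IEEE Trans. Inform. Theory 60 (2014) 4197–4231.

[8] V. Sharma, Small-gain Nash: certified contraction to Nash equilibria in differentiable games, arXiv:2512.06791.

[9] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier (2001), 473–504.

[10] S. Matsuo, K. Kume, I. Yamada, Hierarchical Nash equilibrium over variational equilibria via fixed-point set expression of quasi-nonexpansive operator, arXiv:2409.11094.

[11] J.J. Moré, Coercivity conditions in nonlinear complementarity problems, SIAM Rev. 16 (1974) 1–16.

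[12] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[13] M.E. Fisher, A.T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, Proc. Cambridge Philos. Soc. 54 (1958) 417–425.

[14] V.S. Borkar, Stochastic approximation with two time scales, Systems Control Lett. 29 (1997) 291–294.

[15] D.S. Leslie, E.J. Collins, Convergent multiple-timescales reinforcement learning algorithms in normal form games, Ann. Appl. Probab. 13 (2003) 1231–1251.

[16] J.A. Sanders, F. Verhulst, J. Murdock, Averaging Methods in Nonlinear Dynamical Systems, 2nd ed., Springer, New York, 2007.

[17] A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975) 81–86.

[18] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980) 287–292.

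[19] H.K. Xu, Strong convergence of an iterative method for nonexpansive and accretive operators, J. Math. Anal. Appl. 314 (2006) 631–643.

[20] J.-B. Baillon, R.E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York (1996), 51–81.

[21] R. Cominetti, J.A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014) 757–772.

[22] M.D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. 22 (1934) 77–108.

[23] H. Samelson, R.M. Thrall, O. Wesler, A partition theorem for Euclidean $n$-space, Proc. Amer. Math. Soc. 9 (1958) 805–807.

[24] R.E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, Trans. Amer. Math. Soc. 179 (1973) 251–262.
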